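\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{Fisher's test for periodicity under arbitrary heteroscedasticity\\ and a sharp Salem--Zygmund inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
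\maketitle

\begin{abstract}
Given $n$ observations with arbitrary and unknown variances, we ask whether Fisher's $g$ test for a hidden periodicity keeps its level. For symmetric noise we show that it does so asymptotically whenever the effective sample size is of larger order than $(\log n)^2$, and that this order is optimal. Without any condition on the variances, the worst-case asymptotic size at nominal level $\al$ is $\sqrt\al$, up to powers of $\log(1/\al)$. The level is also kept for binary time series with arbitrary baseline probabilities, provided the total variance is of larger order than $(\log n)^3$. These results rest on a sharp form of the Salem--Zygmund inequality: for random signs $\eps_t$ and every unit vector $a\in\R^n$, the maximum of $|\sum_t\eps_ta_te^{-it\om}|^2$ over all $\om$ is at most $\log n+\frac12\log\log n+O_\P(1)$, as it is for Gaussian white noise.
\end{abstract}

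\section{Introduction}

The standard way to decide whether a time series contains a periodic component of unknown frequency is due to \cite{fisher}. For observations $X_1,\ldots,X_n$, $n\ge3$, let $q=\lfloor(n-1)/2\rfloor$, $\om_j=2\pi j/n$ and
\[
g_n=\frac{\max_{1\le j\le q}I(\om_j)}{\sum_{j=1}^qI(\om_j)},\qquad I(\om)=\frac1n\Big|\sum_{t=1}^nX_te^{-it\om}\Big|^2,
\]
with $0/0=0$ throughout. The test rejects if $g_n>k_\al$, where $k_\al$ is the upper $\al$-quantile of $g_n$ for Gaussian white noise. In that case the $I(\om_j)$ are i.i.d.\ exponential, and consequently
\begin{equation}\label{crit}
\frac{nk_\al}2-\log n\longrightarrow-\log(2a_\al),\qquad a_\al=-\log(1-\al).
\end{equation}

The limit theory behind \eqref{crit} was extended to non-Gaussian i.i.d.\ noise by \cite{dm} and, after division by the spectral density, to a large class of stationary processes by \cite{ll}. Both proofs use that the periodogram ordinates are nearly independent and exponential. This fails when the variance changes over time, an effect studied already by \cite{herbst}. For piecewise locally stationary noise, \cite{zgw} therefore replace the classical critical values by a bootstrap.

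In binary time series unequal variances cannot be avoided, since the variance is a function of the success probability. The test of \cite{sv} for such series leads to the law of $g_n$ for independent normal variables with unequal variances (their Theorems 2.5 and 2.9(a)). The authors point out that this law is largely unexplored, and they leave open how its critical values compare with Fisher's. For Student's test the corresponding question is classical, see \cite{efron} and \cite{bs}. We answer it here for Fisher's test.

The question is tied to the inequality of \cite{sz}, by which $\max_\om|\sum_t\eps_ta_te^{-it\om}|^2$ is at most of order $\log n$ for random signs $\eps_t$ and $\sum_ta_t^2=1$. The usual proof (see also Chapter 6 of \citealp{kahane}) is a first moment argument, and for general coefficients such an argument cannot give less than $(2+o(1))\log n$. The constant $1$ was obtained by \cite{halasz} for equal coefficients. We are not aware of an earlier proof of the constant $1$ for arbitrary coefficients. Fisher's test requires more, namely a bound which is accurate up to an additive $o(1)$.

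The obstacle is that with unequal variances the Fourier transform need not be isotropic in the complex plane, and then its tail is heavier. We get around this by writing a polynomial with real random coefficients, in many ways at once, as a sum of two values of one isotropic polynomial. The change of variables is the one used by \cite{ginibre} for correlation inequalities in the plane rotator model.

Section \ref{sec:main} contains the main results, and Section \ref{sec:finite} gives a test which is valid for every sample size. The proofs are in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}

Let $\eps,\eps_1,\eps_2,\ldots$ denote independent uniform random signs. We call $X=(X_1,\ldots,X_n)$ \emph{sign-symmetric} if it has the same law as $(\eps_1X_1,\ldots,\eps_nX_n)$, with the signs independent of $X$. This covers independent symmetric variables with arbitrary distributions, GARCH processes with symmetric innovations, and deterministic patterns of missing values coded as zeros. No moments are required. We write
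\[
S(\om)=\frac{\big|\sum_{t=1}^nX_te^{-it\om}\big|^2}{\sum_{t=1}^nX_t^2},\qquad \T=\R/2\pi\mathbb Z,\qquad \Omega_n=\{\om_0,\ldots,\om_{n-1}\}\subset\T .
\]

\begin{theorem}\label{thm:tail}
There is an absolute constant $C$ such that for all $n\ge3$, all sign-symmetric $X$ and all $x\ge0$,
\begin{align*}
\P\Big(\max_{\om\in\Omega_n}S(\om)\ge\log n+x\Big)&\le C(1+x)^2e^{-x/2},\\
\P\Big(\max_{\om\in\T}S(\om)\ge\log n+\tfrac12\log\log n+x\Big)&\le C(1+x)^2e^{-x/2}.
\end{align*}
\end{theorem}

Both centring sequences are optimal up to an additive constant, since they are the correct ones for Gaussian white noise; see \cite{tw} for the second. The factor $1/2$ in the exponent of the first bound is optimal as well, by Theorem \ref{thm:root}(b) below.

The next result says that Fisher's test needs no correction at all, unless the noise is carried by very few observations. The law of $X$ may depend on $n$ in an arbitrary way.

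\begin{theorem}\label{thm:level}
Suppose that one of the following conditions holds.
\begin{itemize}
\item[(a)] $X$ is sign-symmetric, and $(\log n)^2\sum_tX_t^4\big/\big(\sum_tX_t^2\big)^2\to0$ in probability.
\item[(b)] The $X_t$ are independent and centred, and $(\log n)^{3/2}\sum_t\E|X_t|^3\big/\big(\sum_t\E X_t^2\big)^{3/2}\to0$.
\end{itemize}
Then $\limsup_{n\to\infty}\P(g_n>k_\al)\le\al$ for every $\al\in(0,1)$.
\end{theorem}

For independent $X_t\sim\mathcal N(0,\sigma_t^2)$, condition (a) holds as soon as the effective sample size
\[
n_{\rm eff}=\Big(\sum_t\sigma_t^2\Big)^2\Big/\sum_t\sigma_t^4
\]
satisfies $n_{\rm eff}/(\log n)^2\to\infty$. No smoothness or periodicity of the $\sigma_t$ is needed. As an example, let $\sigma_t=1$ for $t\le(\log n)^3$ and $\sigma_t=0$ otherwise. Then $S$ has essentially a $\chi_1^2$ tail at $n^{1-o(1)}$ Fourier frequencies near zero, and the expected number of ordinates above Fisher's threshold is at least $n^{1/2-o(1)}$. Hence the theorem cannot be proved by a Bonferroni bound or by the usual moment method for Poisson approximation.

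It remains to see what happens if no condition is imposed.

\begin{theorem}\label{thm:root}
There are absolute constants $c,C,\al_0>0$ such that for every $\al\in(0,\al_0]$ the following holds.
\begin{itemize}
\item[(a)] With the supremum taken over all sign-symmetric $X$,
\[
\limsup_{n\to\infty}\,\sup_X\P(g_n>k_\al)\le C\sqrt\al\,\log^2(1/\al).
\]
\item[(b)] There are independent centred normal variables with $\lim_nn_{\rm eff}/(\log n)^2\ge c\log(1/\al)$ and
\[
\lim_{n\to\infty}\P(g_n>k_\al)\ge c\sqrt\al\,\log^{-5}(1/\al).
\]
\end{itemize}
\end{theorem}

Thus the worst-case asymptotic size is $\al^{1/2+o(1)}$ as $\al\to0$. Part (b) also shows that the condition $n_{\rm eff}/(\log n)^2\to\infty$ cannot be replaced by $n_{\rm eff}\ge A(\log n)^2$ for any constant $A$. We finally return to binary data.

\begin{corollary}\label{cor:binary}
Let $Y_1,\ldots,Y_n\in\{0,1\}$ be independent with success probabilities $p_t=p_t^0+\vartheta_t$, where the baseline $p_t^0\in[0,1]$ is known, arbitrary, and may depend on $n$. Compute $g_n$ from $X_t=Y_t-p_t^0$.
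\begin{itemize}
\item[(a)] If $\vartheta_t$ is an unknown constant and $\sum_tp_t(1-p_t)/(\log n)^3\to\infty$, then the test has asymptotic level at most $\al$.
\item[(b)] If $(\vartheta_t)$ is a fixed sequence with minimal period $r\ge3$, then $\P(g_n>k_\al)\to1$.
\end{itemize}
\end{corollary}

\begin{remark}
(a) In Theorem 2.9(a) of \cite{sv} the limit is Fisher's statistic for $d$ independent normal variables whose variances alternate between two values. Here $n_{\rm eff}\ge d/2$, so by Theorem \ref{thm:level} the limiting rejection probability is at most $\al+o(1)$ as $d\to\infty$, uniformly in the two variances.

(b) We do not determine the exact power of $\log(1/\al)$ in Theorem \ref{thm:root}. Serially correlated noise is not covered, and for such noise the unstandardised statistic $g_n$ does not keep the level in general.
\end{remark}

\section{Finite sample properties}\label{sec:finite}

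The constant in Theorem \ref{thm:tail} is not explicit. At the price of $\frac12\log\log n$ in the threshold there is a bound which can be used directly. Let $I_0(y)=\E e^{y\cos U}$, with $U$ uniform on $\T$, denote the modified Bessel function.

\begin{theorem}\label{thm:finite}
For all $n\ge3$, all sign-symmetric $X$ and all $x>0$,
\[
\P\Big(\max_{1\le j\le q}S(\om_j)\ge x\Big)\le\Big(\frac{ne^x}{I_0(2x)}\Big)^{1/2}.
\]
\end{theorem}

If $x_\al$ solves $ne^x=\al^2I_0(2x)$, the test which rejects for $\max_jS(\om_j)\ge x_\al$ therefore has level $\al$ for every $n$ and every sign-symmetric noise. Since $I_0(y)\sim e^y/\sqrt{2\pi y}$,
\[
x_\al=\log n+\tfrac12\log(4\pi\log n)+2\log(1/\al)+o(1).
\]
The detection threshold is unchanged by this correction. Indeed, let $X_t=A\cos(\om_jt+\theta)+e_t$ with $A>0$, $1\le j\le q$ and sign-symmetric $e\ne0$, and put $u=nA/(2\|e\|_2)$. The triangle inequality gives
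\[
\sqrt{S(\om_j)}\ge\frac{u-O_\P(1)}{1+u\sqrt{2/n}}.
\]
So the power tends to one if $u-\sqrt{\log n}\to\infty$ in probability, which is the condition needed by Fisher's test in Gaussian white noise.

\section{Proofs}\label{sec:proofs}

Positive constants $c,C$ may change from line to line. They are absolute, except in Section \ref{sec:level} and in the proof of Corollary \ref{cor:binary}, where they are independent of $n$. The variables $N,N_t,N_t'$ are independent standard normal, $U,U_t$ are independent and uniform on $\T$, and $\E[V;E]=\E[V\one_E]$.

\subsection{Auxiliary results}

Let $\Omega$ be $\Omega_n$ or $\T$, and let $\lambda$ be the Haar probability measure on the group $\Gamma=\Omega\times\T$. Integrals in $z,z',v$ refer to $\lambda$. For $z=(\om,\theta)$ and $\xi\in\R^n$ set
\[
\phi_t(z)=t\om+\theta,\qquad H_\xi(z)=\sum_t\xi_t\cos\phi_t(z),\qquad H_\xi^*=\max_\Gamma H_\xi=\max_{\om\in\Omega}\Big|\sum_t\xi_te^{-it\om}\Big|.
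\]
If $H^*_\xi\ge h\ge1$, then
\begin{equation}\label{peak}
\lambda(H_\xi\ge h-1)\ge\frac c{n\sqrt h}\quad(\Omega=\Omega_n),\qquad \lambda(H_\xi\ge h-1)\ge\frac c{nh}\quad(\Omega=\T).
\end{equation}
The first bound holds because $H_\xi(\om,\cdot)$ is a multiple of a shifted cosine, and it uses only one frequency at which the height $h$ is reached. For the second, Bernstein's inequality shows that $H_\xi\ge H_\xi^*\big(1-(n|\om-\om^*|+|\theta-\theta^*|)^2/2\big)$, where $(\om^*,\theta^*)$ is a maximum point.

\begin{lemma}\label{lem:double}
Let $J_1,\ldots,J_n$ be independent, rotation invariant, complex random variables, and put
\[
K(z)=\sum_t\re\big(J_te^{i\phi_t(z)}\big),\qquad \xi_t(v)=2\re\big(J_te^{i\phi_t(v)}\big).
\]
Then the law of $\xi(v)$ does not depend on $v\in\Gamma$, and
\[
H_{\xi(v)}(z)=K(v+z)+K(v-z).
\]
Moreover, $\iint F(v+z,v-z)\,dz\,dv\le2\iint F(z,z')\,dz\,dz'$ for measurable $F\ge0$.
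\end{lemma}

\begin{proof}
The first claim is rotation invariance, and the second follows from $e^{i\phi_t(v+z)}+e^{i\phi_t(v-z)}=2e^{i\phi_t(v)}\cos\phi_t(z)$. The homomorphism $(v,z)\mapsto(v+z,v-z)$ maps Haar measure to the Haar measure of its image $\{(z,z'):z+z'\in2\Gamma\}$, which has index at most two.
\end{proof}

Random signs are not of the form $2\re J_t$. The next two lemmas compare them with variables that are.

\begin{lemma}\label{lem:arcsine}
Let $\gamma>0$, and let $G\in C^4(\R)$ satisfy $G''\ge0$ and $G^{(4)}+\gamma G''\ge0$. Then $\E G(b\eps)\le\E G(\rho\cos U)$ for $b\ge0$ and $\rho=(2b^2+0.124\,\gamma b^4)^{1/2}$.
\end{lemma}

\begin{proof}
After scaling and symmetrising we may assume that $\gamma=1$ and $G$ is even. Let $\Phi(y)=1-\cos y$ on $[0,\pi/2]$ and $\Phi(y)=y+1-\pi/2$ for $y>\pi/2$. We first show
\begin{equation}\label{extremal}
\E\Phi(\rho|\cos U|)\ge\Phi(b).
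\end{equation}
Let $b\le1.3$, so that $r=\rho^2/4=b^2/2+0.031b^4<1$. Since $\Phi\ge1-\cos$ and $\E\cos(\rho\cos U)=\sum_{k\ge0}(-r)^k/(k!)^2$, the left side of \eqref{extremal} is at least $r-r^2/4+5r^3/192$. The right side is at most $b^2/2-b^4/24+b^6/720$. Inserting $r$, the coefficients of $b^8$ and of higher powers in the difference are positive, so the difference is at least
\[
\Big(0.031-\frac1{48}\Big)b^4-\Big(\frac{0.031}4+\frac1{720}-\frac5{1536}\Big)b^6\ge0.0101b^4-0.0059b^6\ge0.
\]
Let $b>1.3$, so that $\rho>\pi/2$. Write $\Phi(y)=y+1-\pi/2+D(y)$. Then $D\ge0$ is supported on $[0,\pi/2]$ and has integral $\pi^2/8-1$. The density of $\rho|\cos U|$ is at least $2/(\pi\rho)$ on $[0,\rho]$, so it suffices to prove
\[
\frac{2\rho}\pi+\frac2{\pi\rho}\Big(\frac{\pi^2}8-1\Big)\ge b+D(b).
\]
With $c_0=1-8/\pi^2$, the square of the left side exceeds $b^2$ by at least
\[
c_0(1-b^2)+\frac{0.496}{\pi^2}\,b^4\ge c_0-\frac{\pi^2c_0^2}{1.984}>0.0109.
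\]
The square of the right side exceeds $b^2$ by at most $\pi D(b)\le\pi(\pi/2-1.3)^3/6<0.0105$. This proves \eqref{extremal}.

Now put $L(u)=\E(\rho|\cos U|-u)_+-(b-u)_+$. Then $\E G(\rho\cos U)-G(b)=\int_0^\infty G''L$, and \eqref{extremal} says that $\int_0^\infty\Phi''L\ge0$. The function $L$ is nondecreasing on $[0,b]$ and nonnegative afterwards. So there is $u_0\ge0$ with $L<0$ on $[0,u_0)$ and $L\ge0$ on $[u_0,\infty)$, and \eqref{extremal} forces $u_0<\pi/2$. The ratio $G''/\cos$ is nondecreasing on $[0,\pi/2)$, because $G'''\cos+G''\sin$ vanishes at $0$ and has derivative $(G^{(4)}+G'')\cos\ge0$. With $A=G''(u_0)/\cos u_0\ge0$ we obtain $(G''-A\Phi'')L\ge0$ on $[0,\infty)$, and the claim follows by integration.
\end{proof}

From now on let $\gamma=0.502$ and $\beta(b)=\rho/2$. Then
\begin{equation}\label{bessel}
\log I_0(\beta(b))\le\sqrt{4+\beta(b)^2}-2\le\frac{b^2}8-c\min(b^2,b^4).
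\end{equation}
The second inequality holds since $(2+b^2/8)^2-4-\beta(b)^2=(1/64-0.031\gamma)b^4$ and $0.031\gamma<1/64$. For the first, $f=I_0'/I_0$ solves $f'(y)=1-f/y-f^2$, while $\bar f(y)=y/\sqrt{4+y^2}$ satisfies
\[
\bar f'-\big(1-\bar f/y-\bar f^2\big)=\frac{(\sqrt{4+y^2}-2)^2}{(4+y^2)^{3/2}}\ge0.
\]
Hence $y(\bar f-f)\exp\big(\int_0^y(\bar f+f)\big)$ is nondecreasing, so $f\le\bar f$, and we integrate.

\begin{lemma}\label{lem:replace}
There is $\eta_0\in(0,1/3]$ with the following property. Let $0\le\eta\le\eta_0$ and $\delta=\frac{1-\eta}{2(1+\eta)}$, let $\nu$ be a probability measure on $[-1,1]$, and put $G(y)=\big(\int e^{(1+\eta)yu}\nu(du)\big)^\delta$. Then
\[
\E G(b\eps)\le\E G(2\beta(b)\cos U)\quad(b\ge0),\qquad \E G(b\eps)\le e^{Cb^4}\E G(bN)\quad(0\le b\le1).
\]
\end{lemma}

\begin{proof}
Let $m_k$ be the moments of the probability measure proportional to $e^{(1+\eta)yu}\nu(du)$. For $\eta=0$,
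\[
\frac{G''}G=\frac{m_2}2-\frac{m_1^2}4\ge\frac{m_2}4,\qquad
\frac{G^{(4)}}G=\frac{m_4}2-m_1m_3-\frac34m_2^2+\frac94m_1^2m_2-\frac{15}{16}m_1^4.
\]
The variance of $u^2-m_1u$ is nonnegative, which means $m_4-2m_1m_3\ge m_2^2-3m_1^2m_2+m_1^4$. Therefore
\[
\frac{G^{(4)}+\frac12m_2G''}G\ge\frac58m_1^2m_2-\frac7{16}m_1^4\ge0,
\]
and as $m_2\le1$ we get $(G^{(4)}+\gamma G'')/G\ge0.0005\,m_2$. For general $\eta$ the same monomials occur, their coefficients change by $O(\eta)$, and each monomial is at most $m_2$ in absolute value. So Lemma \ref{lem:arcsine} applies if $\eta_0$ is small.

For the second claim note that $|G^{(4)}(y)|\le CG(0)e^{|y|}$. Taylor's formula gives $\E G(b\eps)\le\E G(bN)+Cb^4G(0)$, and $G(0)\le\E G(bN)$ by convexity.
\end{proof}

As a function of a single coordinate of $\xi$, the quantity $\big(\int e^{(1+\eta)H_\xi}d\lambda\big)^\delta$ is a positive multiple of such a $G$. We may thus replace the coordinates of $b\eps=(b_t\eps_t)_t$ one at a time. Take $\eta=0$ and $J_t=\beta(b_t)e^{iU_t}$. By Lemma \ref{lem:double}, Jensen's inequality and \eqref{bessel},
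\begin{equation}\label{key}
\E\Big(\int e^{H_{b\eps}}d\lambda\Big)^{1/2}\le\E\int\Big(\int e^{H_{\xi(v)}}d\lambda\Big)^{1/2}dv\le\sqrt2\,\E\int e^Kd\lambda\le\sqrt2\,\exp\Big(\frac18\sum_tb_t^2\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:tail}}\label{sec:tail}

Let $s^2=\log n$ if $\Omega=\Omega_n$ and $s^2=\log n+\frac12\log\log n$ if $\Omega=\T$. Conditioning on the $|X_t|$, we may assume $X_t=b_t\eps_t$ with $b_t\ge0$ and $\sum_tb_t^2=4s^2$. Then $H_{b\eps}^*=2s\max_\Omega\sqrt S$. Put
\[
\mu=e^{-s^2}/s,\qquad M_\xi(y)=\lambda(H_\xi\ge2s^2+y)/\mu.
\]
By \eqref{peak}, for $y\ge0$,
\begin{equation}\label{peak2}
H_\xi^*\ge2s^2+y\quad\Longrightarrow\quad M_\xi(y-1)\ge\frac c{1+y/s^2}.
\end{equation}

\emph{Step 1: the comparison vector.} Arrange the $b_t$ in increasing order, and let $\mathcal G$ be the longest initial segment with $\sum_{\mathcal G}b_t^4\le1$. Put $\sigma^2=\sum_{\mathcal G}b_t^2/4$ and $\Delta=\sum_{t\notin\mathcal G}\min(b_t^2,b_t^4)$. If there is an omitted value, the smallest one $b_*$ satisfies $1<b_*^2(4\sigma^2+b_*^2)$. Then $\min(1,b_*^2)\ge1/(1+4\sigma^2)$ and so $\Delta\ge4(s^2-\sigma^2)/(1+4\sigma^2)$. In all cases
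\[
4s^2\le(1+4\sigma^2)(1+\Delta).
\]
For $t\in\mathcal G$ let $J_t$ have independent $\mathcal N(0,b_t^2/4)$ real and imaginary parts, and for $t\notin\mathcal G$ let $J_t=\beta(b_t)e^{iU_t}$. Write $\xi=\xi(0)$. By \eqref{bessel} we have $\Lambda:=\E e^{K(z)}\le e^{s^2/2-c\Delta}$, and hence
\begin{equation}\label{Lambda}
\Lambda^2\le C(1+\sigma)e^{s^2}/s.
\end{equation}

\emph{Step 2: level sets.} We claim that
\begin{equation}\label{weak}
\P\big(M_\xi(y)>\tau e^{-y}\big)\le C\tau^{-1/2}\qquad(y\in\R,\ \tau>0).
\end{equation}
Let $w=e^K/\Lambda$ and $W=\int w\,d\lambda$, and let $\tilde w,\tilde W$ be their conditional expectations given $(J_t)_{t\notin\mathcal G}$. With $\chi(u)=e^{-u}\one_{\{u\ge0\}}$ define
\[
\Pi=\iint w(z)w(z')\,\chi\big(K(z)+K(z')-2s^2-y\big)\,dz\,dz'.
\]
Lemma \ref{lem:double} and \eqref{Lambda} give $\int M_{\xi(v)}(y)\,dv\le C(1+\sigma)e^{-y}\Pi$. The event $E=\{W\le T,\tilde W\le T\}$ has probability at least $1-2/T$. We will show
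\begin{equation}\label{pairs}
\E[\Pi;E]\le\frac{CT}{1+\sigma}.
\end{equation}
Since every $\xi(v)$ has the law of $\xi$, the probability in \eqref{weak} is then at most $2/T+CT/\tau$, and $T=\sqrt\tau$ proves the claim.

If $\sigma\le1$, \eqref{pairs} follows from $\Pi\le W^2$ and $\E W=1$. Let $\sigma>1$. Denote by $K_0$ the Gaussian part of $K$, which has variance $\sigma^2$, and by $r=r(z,z')$ its correlation function. Given $(J_t)_{t\notin\mathcal G}$, the mean of $w(z)w(z')$ is $\tilde w(z)\tilde w(z')e^{r\sigma^2}$. So the pairs with $r<-1/2$ contribute at most $e^{-\sigma^2/2}\E[\tilde W^2;\tilde W\le T]\le Te^{-\sigma^2/2}$.

For the other pairs fix $z$ and put $\zeta=K_0(z)$. Condition on $(J_t)_{t\notin\mathcal G}$ and on the process $K_0-r(z,\cdot)\zeta$, which are independent of $\zeta$. Each $w(z')$ is then a monotone function of $\zeta$. Treating the increasing and the decreasing ones separately, monotone convergence gives
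\[
\int\sup_{\zeta:\,W\le T}w(z')\,dz'\le2T.
\]
Further, $w(z)=\tilde w(z)e^{\zeta-\sigma^2/2}$, and $e^{\zeta-\sigma^2/2}$ times the density of $\zeta$ is at most $1/\sigma$. Finally, the argument of $\chi$ is affine in $\zeta$ with slope $1+r\ge1/2$, so the integral of this factor over $\zeta\in\R$ is at most $2$. The conditional expectation of the contribution of $z$ is therefore at most $4T\tilde w(z)/\sigma$. As $\E\tilde w(z)=1$, \eqref{pairs} follows.

\emph{Step 3: a fractional moment.} For $0<\eta\le\eta_0$ and $\delta$ as in Lemma \ref{lem:replace} put
\[
\Psi(\xi)=\Big(\mu^{-1}\int e^{(1+\eta)(H_\xi-2s^2)}d\lambda\Big)^\delta\le C\sum_{k\in\mathbb Z}e^{\delta\eta k}\big(e^kM_\xi(k)\big)^\delta.
\]
Let $P_k=\P(M_\xi(k)>0)$. By \eqref{peak2} and \eqref{weak}, $P_k\le C((1+k)e^{-k})^{1/2}\le Ce^{-3k/8}$ for $k\ge0$. Integrating the tail bound $\min(P_k,C\tau^{-1/2})$ yields $\E(e^kM_\xi(k))^\delta\le CP_k^{1-2\delta}/(1-2\delta)$. Since $1-2\delta\ge\eta$, $\delta\ge1/4$ and $\delta\eta-\frac38(1-2\delta)\le-\eta/8$, we can sum over $k\le0$ and $k>0$. Together with Lemma \ref{lem:replace} and $\sum_{\mathcal G}b_t^4\le1$ this gives
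\begin{equation}\label{moment}
\E\Psi(\xi)\le C\eta^{-2},\qquad \E\Psi(b\eps)\le C\,\E\Psi(\xi)\le C\eta^{-2}.
\end{equation}

\emph{Step 4: conclusion.} Let $0\le x\le s$ and $y=2s\sqrt{s^2+x}-2s^2\in[x-1/4,x]$. On $\{\max_\Omega S\ge s^2+x\}$ we have $H^*_{b\eps}\ge2s^2+y$, and so $\Psi(b\eps)\ge ce^{(1-\eta)x/2}$ by \eqref{peak2}. Markov's inequality with $\eta=\eta_0/(1+x)$ proves the theorem in this range.

For $x>s$ rescale $b$ such that $\sum_tb_t^2=4(s^2+x)$. The event in question becomes $\{H^*_{b\eps}\ge h\}$ with $h=2(s^2+x)\le2(x^2+x)$. By \eqref{peak} and \eqref{key} its probability is at most $C(nhe^{-s^2-x})^{1/2}\le C(1+x)e^{-x/2}$. \qed

\subsection{Proof of Theorem \ref{thm:level}}\label{sec:level}

Let $\Omega=\Omega_n$, $s^2=\log n$ and $\mu=e^{-s^2}/s$. The main task is the following Gaussian statement. If $\xi_t=b_tN_t$ with $\sum_tb_t^2=4s^2$ and $\sum_tb_t^4\to0$, then for each $y\in\R$
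\begin{equation}\label{gumbel}
\limsup_{n\to\infty}\P\big(H_\xi^*\ge2s^2+y\big)\le1-\exp(-e^{-y}/2).
\end{equation}
For large $n$ all $J_t$ of Section \ref{sec:tail} are Gaussian, and $w=e^{K-s^2/2}$. With $R(z)=\frac14\sum_tb_t^2\cos\phi_t(z)$,
\[
\Cov(K(z),K(z'))=R(z-z'),\qquad \Var H_\xi(z)=2s^2+2R(2z),\qquad \int R^2d\lambda=\frac1{32}\sum_tb_t^4\to0.
\]
The sets $B_k=\{z:R(2z)\ge k\}$ consist of the points with inflated variance. Steps 1 to 4 show that $B_1$ is negligible. For $B\subset\Gamma$ put $Z_\xi(B)=\int_Be^{H_\xi-s^2}d\lambda$. By Lemma \ref{lem:double},
\begin{equation}\label{ZPi}
\int Z_{\xi(v)}(B_k)\,dv\le2\Pi_k,\qquad \Pi_k=\iint_{R(z-z')\ge k}w(z)w(z')\,dz\,dz'\le W^2.
\end{equation}
With $k=-\infty$ this shows that $Z_\xi(\Gamma)$ is tight, and that it tends to zero in probability if $W$ does.

\emph{Step 1: if $\P(W>a)\ge a$ for some $a>0$ along a subsequence, then $\int|R|^dd\lambda\to0$ along it for every integer $d\ge1$.} There are $T,c>0$ with $\E[W;W\le T]\ge c$. By stationarity of $K$, $\E[w(z);W\le T]\ge c$ for all $z$. Take independent copies $K_1,K_2$ of $K$, with corresponding $w_i,W_i$, and put
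\[
V=\one_{\{W_1\le T,\,W_2\le T\}}\iint_{R(z-z')\ge k}w_1(z)w_2(z')\,dz\,dz'.
\]
Then $V\le T^2$ and $\E V\ge c^2\lambda(R\ge k)$. The processes $K_\pm=(K_1\pm K_2)/2$ are independent. With $w_+=e^{K_+-s^2/4}$ we have
\[
\E[w_1(z)w_2(z')\mid K_+]=w_+(z)w_+(z')e^{-R(z-z')/2},
\]
and $W_+=\int w_+d\lambda$ has mean one. Hence
\[
\E V\le T^2\,\P(W_+>e^{k/4})+e^{-k/2}\,\E[W_+^2;W_+\le e^{k/4}]\le(T^2+1)e^{-k/4}.
\]
So $\lambda(R\ge k)\le Ce^{-k/4}$. Since $R$ is symmetrically distributed under $\lambda$, all its moments are bounded. The claim follows from $\int R^2d\lambda\to0$ and the Cauchy--Schwarz inequality.

\emph{Step 2: $Z_\xi(B_1)\to0$ in probability.} Arguing along subsequences, we may assume that either $W\to0$ in probability, in which case we are done, or the conclusion of Step 1 holds.

Realise the $J_t$ as the values at time one of independent planar Brownian motions with filtration $(\mathcal F_\tau)_{0\le\tau\le1}$. Let $w_\tau=\E[w\mid\mathcal F_\tau]$. Then $W_\tau=\int w_\tau d\lambda$ is a positive continuous martingale with $W_0=1$ and quadratic variation
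\[
\langle W\rangle_1=\int_0^1\iint w_\tau(z)w_\tau(z')R(z-z')\,dz\,dz'\,d\tau.
\]
By the Dambis--Dubins--Schwarz theorem, $W_\tau-1$ is a Brownian motion run with the clock $\langle W\rangle_\tau$. On $\{\langle W\rangle_1\ge a\}$ this Brownian motion stays above $-1$ until time $a$. Therefore
\begin{equation}\label{dds}
\sup_n\P(\langle W\rangle_1\ge a)<1\quad\text{for every }a>0.
\end{equation}
Write $R^+=\max(R,0)$ and define
\[
f_\tau(\xi)=\frac{\int e^{H_\xi(z)-s^2}R^+(2z)e^{-(1-\tau)R(2z)}dz}{1+Z_\xi(\Gamma)},\qquad Q(v)=\int_0^1\E[f_\tau(\xi(v))\mid\mathcal F_\tau]\,d\tau,
\]
and $Q=\int Q(v)\,dv$. Integration over $\tau$ gives
\begin{equation}\label{fint}
\frac{(1-e^{-1})Z_\xi(B_1)}{1+Z_\xi(\Gamma)}\le\int_0^1f_\tau(\xi)\,d\tau\le1.
\end{equation}
As $\E[w_\tau(z)w_\tau(z')]=e^{\tau R(z-z')}$, the pairs with $R(z-z')<0$ contribute to $\langle W\rangle_1$ a term of $L^1$ norm at most $\int|R|d\lambda\to0$. For the other pairs we use
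\[
w_\tau(z)w_\tau(z')=e^{-(1-\tau)R(z-z')}\,\E[w(z)w(z')\mid\mathcal F_\tau]
\]
and Lemma \ref{lem:double}. We obtain $\langle W\rangle_1\ge Q/2-o_\P(1)$. It now suffices to prove $\Var Q\to0$. Indeed, \eqref{dds} then forces $\E Q\to0$, and the claim follows from \eqref{fint} and the tightness of $Z_\xi(\Gamma)$.

To bound the variance we separate low and high degrees, as in the theory of noise sensitivity \citep{bks}. Discard the coordinates with $b_t=0$, and let $\hat f_\tau(\bd)$ be the coefficients of $f_\tau(\xi)$ in the orthonormal Hermite basis of the variables $N_t$, where $\bd=(d_t)_t$ is a multi-index. The normalised martingales $\E[\xi_t(v)\mid\mathcal F_\tau]/b_t$ have covariance $\min(\tau,\tau')\cos\phi_t(v-v')$. Hence
\[
\Var Q=\sum_{\bd\ne0}u(\bd)\kappa(\bd),\qquad \Var Q(0)=\sum_{\bd\ne0}\kappa(\bd),
\]
where
\[
u(\bd)=\int\prod_t(\cos\phi_t)^{d_t}\,d\lambda,\qquad
\kappa(\bd)=\int_0^1\!\!\int_0^1\min(\tau,\tau')^{|\bd|}\hat f_\tau(\bd)\hat f_{\tau'}(\bd)\,d\tau\,d\tau'\ge0.
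\]
Expanding the cosines into characters shows $u(\bd)\ge0$. By H\"older's inequality $u(\bd)\le\E|\cos U|^{|\bd|}$. By \eqref{fint},
\[
\E Q(0)^2=2\,\E\int_0^1\E[f_\tau\mid\mathcal F_\tau]\;\E\Big[\int_\tau^1f_{\tau'}\,d\tau'\Bigm|\mathcal F_\tau\Big]d\tau\le2.
\]
So the terms with $|\bd|>d$ contribute at most $2\E|\cos U|^d$ to $\Var Q$, which is small for large $d$.

Now fix $d\ge1$. The numerator and the denominator of $f_\tau$ are mixtures of exponentials of linear forms in $\xi$ with coefficients in $[-1,1]$. Thus all partial derivatives of $f_\tau$ of order $d$ are bounded by $C_df_\tau$. Gaussian integration by parts gives $|\hat f_\tau(\bd)|\le C_d\,\E f_\tau\prod_tb_t^{d_t}/\sqrt{d_t!}$ for $|\bd|=d$. With \eqref{fint}, the multinomial theorem and Step 1 we get
\[
\sum_{|\bd|=d}u(\bd)\kappa(\bd)\le C_d^2\sum_{|\bd|=d}u(\bd)\prod_t\frac{b_t^{2d_t}}{d_t!}=\frac{C_d^2}{d!}\int(4R)^dd\lambda\longrightarrow0.
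\]
Hence $\Var Q\to0$.

\emph{Step 3: $\P(Z_\xi(B_{rs})>r^{-5/4})\le Cr^{-1/5}$, uniformly in $r\ge1$.} Let
\[
D(z)=\int_{R(z-z')\ge rs}w(z')\,dz'\le W.
\]
We may assume $\lambda(R\ge rs)>0$, as otherwise $\Pi_{rs}=0$. Under the probability measure $w(z)\,d\P$, the variable $\zeta=K(z)$ is $\mathcal N(s^2,s^2)$ and independent of $K-\zeta R(z-\cdot)/s^2$. Given the latter process, $\log D(z)$ is a function of $\zeta$ with derivative at least $r/s$. So $\log D(z)$ has a density bounded by $1/r$ under this measure. It follows that
\[
V_1=\int wD\,\one_{\{D\le r^{-1/2}\}}d\lambda\quad\text{and}\quad V_2=\int w\,\one_{\{r^{-1/2}<D\le r\}}d\lambda
\]
satisfy $\E V_1\le r^{-3/2}$ and $\E V_2\le\frac32r^{-1}\log r$. The event $E=\{W\le r,\ V_2\le r^{-3/4}\}$ therefore has probability at least $1-Cr^{-1/5}$. On $E$ we have $\Pi_{rs}\le2V_1+V_2^2$, since for each pair either one of the points has $D\le r^{-1/2}$ or both are counted in $V_2$. Thus $\E[\Pi_{rs};E]\le3r^{-3/2}$, and the claim follows from \eqref{ZPi} and Markov's inequality.

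\emph{Step 4: passing to level sets.} Let $h=2s^2+y-1$, with $n$ so large that $h\ge s^2$, and put $M(B)=\lambda(B\cap\{H_\xi\ge h\})/\mu$. We claim that for $B=B_k\setminus B_{rs}$, uniformly in $k,r\ge1$ and $a>0$,
\begin{equation}\label{shell}
\E\min(1,M(B))\le\P(Z_\xi(B)>a)+Cra.
\end{equation}
The set $B$ is invariant under $\theta\mapsto\theta+\pi$, so $Z_\xi(B)$ is an even convex function of $\xi$. Fix $z\in B$. Marginals of log-concave functions are log-concave \citep{prekopa}. Hence $p(u)=\P(Z_\xi(B)\le a\mid H_\xi(z)=u)$ is even and log-concave, and so nonincreasing on $[0,\infty)$.

Let $\varphi$ be the density of $H_\xi(z)$. Its variance $\sigma_z^2$ lies in $[2s^2,4s^2]$ and satisfies $\sigma_z^2-h\le Crs$. On the one hand,
\[
\P(H_\xi(z)\ge h,\ Z_\xi(B)\le a)\le p(h)\varphi(h)\sigma_z^2/h\le4p(h)\varphi(h).
\]
On the other hand,
\begin{align*}
\E\big[e^{H_\xi(z)-s^2};Z_\xi(B)\le a\big]&\ge p(h)\varphi(h)e^{h-s^2}\int_0^{s/r}\exp\Big(-\frac{u(\sigma_z^2-h)+u^2/2}{\sigma_z^2}\Big)du\\
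&\ge\frac{c\,p(h)\varphi(h)}{r\mu}.
\end{align*}
Integration over $z\in B$ gives $\E[M(B);Z_\xi(B)\le a]\le Cr\,\E[Z_\xi(B);Z_\xi(B)\le a]\le Cra$, which implies \eqref{shell}.

Apply \eqref{shell} to the sets $B_{rs}\setminus B_{2rs}$ with $r=2^j$, $j\ge j_0$, and $a=r^{-5/4}$. By Step 3 the bounds add up to at most $C2^{-j_0/5}$. For fixed $j_0$ apply it to $B_1\setminus B_{2^{j_0}s}$ with arbitrarily small $a$, and use Step 2. We conclude that $M(B_1)\to0$ in probability.

\emph{Step 5: proof of \eqref{gumbel}.} Let $\varrho(\om)=\frac14|\sum_tb_t^2e^{2it\om}|$. The mean of $\varrho^2$ over $\Omega_n$ is at most $\sum_tb_t^4/8$. So there is a sequence $\gamma_n\to0$ such that $O=\{\om:\varrho(\om)>\gamma_n\}$ has $o(n)$ elements. Outside $B_1$ we have $\Var H_\xi(z)\le2s^2+2$, and hence $\P(H_\xi(z)\ge h)\le C\mu$. Thus $\E M((O\times\T)\setminus B_1)\to0$, and by Step 4 we get $M(O\times\T)\to0$ in probability. By \eqref{peak}, the probability that $H_\xi$ reaches $2s^2+y$ on $O\times\T$ tends to zero.

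For $\om\notin O$, the real and imaginary parts of $\sum_t\xi_te^{-it\om}$ have a covariance matrix with largest eigenvalue $2s^2+2\varrho(\om)$. Therefore
\[
\P\Big(\Big|\sum_t\xi_te^{-it\om}\Big|\ge2s^2+y\Big)\le\exp\Big(-\frac{(2s^2+y)^2}{4s^2+4\gamma_n}\Big)=(1+o(1))\frac{e^{-y}}n.
\]
There are at most $q$ distinct such events, because $\om$ and $-\om$ give the same one and the frequencies with $\om=-\om$ belong to $O$. By the Gaussian correlation inequality \citep{royen}, the centred Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. So none of the events occurs with probability at least $(1-(1+o(1))e^{-y}/n)^q\to\exp(-e^{-y}/2)$. This proves \eqref{gumbel}.

\emph{Step 6: non-Gaussian coefficients.} We show that \eqref{gumbel} also holds for $\xi'=b\eps$, and for independent centred $\xi_t'$ with variances $b_t^2$ and $\sum_t\E|\xi_t'|^3\to0$. In the second case $\sum_tb_t^4\to0$ is automatic. We use Lindeberg's method with a smoothed maximum, compare \cite{chatterjee}. For $A\ge2$ let
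\[
F_A(\xi)=\frac1A\log\Big(\mu^{-1}\int e^{A(H_\xi-2s^2)}d\lambda\Big).
\]
Its derivatives of orders one to four in any single coordinate are bounded by a constant depending only on $A$. Replace the coordinates one at a time, using that three moments match in the first case and two in the second. This gives $\E\psi(F_A(\xi'))-\E\psi(F_A(\xi))\to0$ for fixed $A$ and every smooth bounded $\psi$ with bounded derivatives.

If $H^*_{\xi'}\ge2s^2+y$, then $F_A(\xi')\ge y-(C+\log A)/A$, by \eqref{peak} for $A\xi'$. If $H_\xi^*\le2s^2+y'$, then
\[
AF_A(\xi)\le(A-1-\eta_0)y'+\delta^{-1}\log\Psi(\xi),
\]
where $\Psi$ and $\delta$ are taken at $\eta=\eta_0$, and $\E\Psi(\xi)\le C$ by \eqref{moment}. Given $a>0$, choose $y'=y-3a$, a large $A$ and $\one_{[y-a,\infty)}\le\psi\le\one_{(y-2a,\infty)}$. We obtain
\[
\limsup_n\P(H^*_{\xi'}\ge2s^2+y)\le\limsup_n\P(H^*_\xi\ge2s^2+y-3a)+a,
\]
and we let $a\to0$.

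\emph{Step 7: conclusion.} Under (a) we condition on the $|X_t|$ and apply Step 6 with $b_t=2s|X_t|/\|X\|_2$. This is legitimate because a bound which holds along all sequences with $\sum_tb_t^4\to0$ holds uniformly on $\{\sum_tb_t^4\le a_n\}$, for any $a_n\to0$. Under (b) let $V=\sum_t\E X_t^2$ and $\xi'=2sX/\sqrt V$. The inequality of \cite{vbe} gives $\E|\sum_tX_t^2-V|^{3/2}\le C\sum_t\E|X_t|^3$, so that $\sum_tX_t^2/V=1+o_\P(1/\log n)$. In both cases, for all $x\in\R$,
\[
\limsup_n\P\Big(\max_{\Omega_n}S\ge\log n+x\Big)\le1-\exp(-e^{-x}/2).
\]
By Parseval's identity $2\sum_{j=1}^qS(\om_j)\ge n-S(0)-S(\pi)$, and $S(0)$ and $S(\pi)$ are tight by Chebyshev's inequality. Hence
\begin{equation}\label{gS}
\frac{ng_n}2\le\big(1+O_\P(1/n)\big)\max_{\Omega_n}S.
\end{equation}
In view of \eqref{crit}, the upper limit of $\P(g_n>k_\al)$ is at most $1-e^{-a_\al}=\al$. \qed

\subsection{Proof of Theorem \ref{thm:root}}

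For sign-symmetric $X$ we have $\E S(0)\le1$ and $\E S(\pi)\le1$, so \eqref{gS} holds uniformly. Part (a) thus follows from \eqref{crit} and Theorem \ref{thm:tail}.

For part (b) let $y=\log(1/a_\al)$, which is large if $\al_0$ is small. Put $k=\lceil y^3\rceil$, $b=2\sqrt{y/k}$ and
\[
X_t=N_t+\frac b2\sqrt{\frac n{\log n}}\,N_t'\,\one_{\{t\le k\}}.
\]
Then $n_{\rm eff}/(\log n)^2\to16/(kb^4)\ge y$. Let $P(\om)=\sum_{t\le k}N_t'e^{-it\om}$ and $V=\sum_{t\le k}(N_t')^2$, and condition on the $N_t'$. The variables $I(\om_j)$, $1\le j\le q$, are then independent with densities
\[
e^{-u-m_j^2}I_0(2m_j\sqrt u),\quad u>0,\qquad m_j=\frac{b|P(\om_j)|}{2\sqrt{\log n}}.
\]
Their average is $1+b^2V/(4\log n)+o_\P(1/\log n)$. By \eqref{crit}, the test rejects if and only if $\max_jI(\om_j)$ exceeds $\log q+y+b^2V/4+o_\P(1)$. For fixed $x$, uniformly in $j$, the conditional probability of $I(\om_j)>\log q+x$ is $(1+o(1))q^{-1}e^{-x}I_0(b|P(\om_j)|)$. By bounded convergence,
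\[
\P(g_n>k_\al)\longrightarrow1-\E\exp(-e^{-y}\,\Xi),\qquad \Xi=\frac{e^{-b^2V/4}}\pi\int_0^\pi I_0(b|P(\om)|)\,d\om.
\]
Let $\zeta=P(0)/\sqrt k$. This is a standard normal variable independent of $V-\zeta^2\sim\chi^2_{k-1}$. The event
\[
\sqrt y+\frac{4\log y}{\sqrt y}\le\zeta\le2\sqrt y,\qquad V-\zeta^2\le k
\]
therefore has probability at least $cy^{-9/2}e^{-y/2}$. On this event $b^2V/4\le y+1$ and $|P'|\le2k^2$. For $0\le\om\le k^{-2}$ it follows that $b|P(\om)|\ge2y+8\log y-2$. Using $I_0(u)\ge ce^u/\sqrt u$ for $u\ge1$, we get $\Xi\ge ck^{-2}y^{15/2}e^y\ge e^y$. So the limiting rejection probability is at least $cy^{-9/2}e^{-y/2}$, and the claim follows from $\al\le a_\al\le2\al$. \qed

\subsection{Proof of Corollary \ref{cor:binary}}

The statistic $g_n$ does not change if a constant is added to all observations. Since $\E|Y_t-p_t|^3\le p_t(1-p_t)$, part (a) follows from Theorem \ref{thm:level}(b).

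For part (b) write $\vartheta_t=\sum_{k=0}^{r-1}c_ke^{2\pi ikt/r}$. As the minimal period is at least three, $c_k\ne0$ for some $0<k<r/2$. At the Fourier frequency $\om_j$ nearest to $2\pi k/r$ we have $|\sum_t\vartheta_te^{-it\om_j}|\ge2|c_k|n/\pi-O(1)$, while the centred part contributes $O_\P(\sqrt n)$. So $I(\om_j)\ge cn$ with probability tending to one. The denominator of $g_n$ is at most $\sum_tX_t^2\le n$, and $k_\al\to0$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

Let $\Omega=\Omega_n$. After conditioning and scaling we may assume $X_t=b_t\eps_t$ with $\sum_tb_t^2=4x$. Then
\[
\int e^{H_{b\eps}}d\lambda=\frac1n\sum_{\om\in\Omega_n}I_0\big(2\sqrt{xS(\om)}\big).
\]
If $S(\om_j)\ge x$ for some $1\le j\le q$, the two frequencies $\pm\om_j$ make this at least $2I_0(2x)/n$. The claim follows from \eqref{key} and Markov's inequality. \qed

\end{document}
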